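# When can one sensor replace another? A decidability dichotomy for worst-case planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a finite planning problem, say that a new sensor *replaces* an old one if every strengthening of the goal that can be guaranteed with the old sensor can also be guaranteed with the new one. The software may be rewritten freely. Sensors are set-valued label maps, actuators are unchanged, and plans must stop in bounded time. We determine, for every pair of finite sensors, whether replacement is decidable when the input is the planning problem together with what each sensor is exposed to in it. It is decidable if the old sensor is essentially noise-free (its maximal preimages are disjoint) or the new one is blind (some reading is always possible). For every other pair it is undecidable. It is also undecidable whether a noisy sensor loses any task when its first reading may be missing. Finally, no algorithm can distinguish sensors with $m\ge 4$ readings that can be coarsened to three readings without losing a task from those that cannot be coarsened at all.

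## 1 Introduction

A robot's hardware is usually chosen before all of its jobs are known. A design tool should therefore be able to say whether a change of hardware preserves everything the robot could do, including things for which no program has yet been written.

Saberifar, Ghasemlou, Shell, and O'Kane [1] give a language for such questions. Worlds are finite graphs called p-graphs, and imperfect hardware is described by set-valued maps on their labels. For a single task, the effect of a map can be computed, and one can even list all sensors that suffice [2]. The authors of [1] observe that guarantees covering all solutions of a problem appear much harder to verify. Two scenarios call for such a guarantee.

**Example 1.1.** You maintain a fleet of warehouse carts. Every mission must end at the dock without a collision, and customers add conditions of their own. The range finder has been discontinued. Can you promise that any job a customer could have programmed with the old part can be programmed with the substitute?

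**Example 1.2.** A firmware update makes your floor sensor start slowly. On some surfaces, its first reading after power-up may be missing. All later readings behave as before. Has any job become impossible?

We show that no algorithm answers either question in general, even though the world is finite and each individual job can be checked. We also identify exactly which sensors cause the difficulty. The contributions are as follows.

1. In Section 2 we define replacement for finite worlds and bounded-time, worst-case plans, and state the main theorem. For a fixed pair of finite sensors, replacement is decidable if and only if the old sensor is essentially noise-free or the new one is blind.

2. In Section 3 we give algorithms for those two cases. We also give an exponential-time test for whether the new readings can be translated online into old ones. Passing the test always suffices for replacement, and it is necessary when tasks can require the robot to log its readings.

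3. In Section 4 we prove undecidability for all remaining pairs, and for the single missing reading of Example 1.2. It follows that sensor minimization, shown NP-hard for one filter in [1], is uncomputable when all tasks must be preserved.

Section 5 discusses related work, and Section 6 concludes.

## 2 Plans, tasks, and replacement

A *p-graph* [1] is a finite bipartite directed graph. Edges leaving its action vertices bear sets of actions, and edges leaving its observation vertices bear sets of observations. It is *state-determined* if it has one initial vertex and the labels leaving each vertex are disjoint.

**Definition 2.1 (planning problem).** A *planning problem* $W$ is a state-determined p-graph over finite sets $U$ of actions and $Y$ of observations, with an initial observation vertex $v_0$ and a set $V_{\rm goal}$ of action vertices. Every action is available at every action vertex, and some observation is available at every observation vertex.

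A *run* is an execution $y_1u_1\cdots u_{t-1}y_t$ with $t\ge1$. It is a run *along* the word $u_1\cdots u_{t-1}$, and it is a *goal run* if it ends in $V_{\rm goal}$.

A forbidden action is modeled by sending it to a *trap*, a part of the graph with no exit and no goal vertex.

**Definition 2.2 (sensor).** A *sensor* on a finite set $Y$ is a map $h:Y\to 2^Z\setminus\{\varnothing\}$, where $Z$ is a finite set of *readings*. The *cell* of a reading $z$ is $\{y: z\in h(y)\}$. A sequence $z_1\cdots z_t$ *fits* the run $y_1u_1\cdots y_t$ if $z_i\in h(y_i)$ for all $i$.

These are the observation maps of [1]. Observations record what really happened, and the robot sees only readings.

**Definition 2.3 (plan).** A *plan* is a function $\sigma:Z^+\to U\cup\{\mathsf{stop}\}$ that equals $\mathsf{stop}$ on all sufficiently long sequences. It *produces* $u_1\cdots u_{t-1}$ on $z_1\cdots z_t$ if $\sigma(z_1\cdots z_i)=u_i$ for $i<t$ and $\sigma(z_1\cdots z_t)=\mathsf{stop}$.

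A run along a word $a$ is an *outcome* of $\sigma$ if $\sigma$ produces $a$ on some sequence that fits the run. The set of outcomes is $\mathrm{Out}_h(\sigma)$. The plan is an *$h$-solution* if all its outcomes are goal runs.

The world never blocks and plans are bounded, so every partial play of a plan extends to an outcome. We use this fact without further comment.

**Definition 2.4 (replaces).** A *task* is a set $T$ of goal runs, and $\sigma$ *completes* $T$ under $h$ if $\mathrm{Out}_h(\sigma)\subseteq T$. We say that $h_1$ *replaces* $h_0$ on $W$, written $h_1\succeq h_0$, if every task that some plan completes under $h_0$ is completed by some plan under $h_1$.

The goal region holds the standing requirements of Example 1.1, and a task adds a customer's conditions. If observations and readings are drawn at random, with positive probability on every permitted value, then completing a task means completing it with probability one.

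**Lemma 2.1 (basic properties).**

(a) $h_1\succeq h_0$ if and only if every $h_0$-solution $\sigma_0$ has a plan $\sigma_1$ with $\mathrm{Out}_{h_1}(\sigma_1)\subseteq\mathrm{Out}_{h_0}(\sigma_0)$.

(b) The instances in which replacement fails are recursively enumerable.

(c) If every cell of $h_1$ lies in a cell of $h_0$, then $h_1\succeq h_0$.

*Proof.* For (a), $\mathrm{Out}_{h_0}(\sigma_0)$ is the smallest task that $\sigma_0$ completes. For (b), enumerate the solutions $\sigma_0$. A suitable $\sigma_1$ may be assumed to obey the time bound of $\sigma_0$, so only finitely many candidates need checking. For (c), translate each $h_1$-reading into an $h_0$-reading whose cell contains its cell, and run $\sigma_0$. ∎

By (a), finite tasks suffice. Each finite task is the set of goal runs of another planning problem with the same executions as $W$.

To speak of a device independently of any world, we take a sensor $S$ on a finite set $X$ of *stimuli*. A map $\pi:Y\to X$ says what the device is exposed to, and yields the sensor $S\circ\pi$ on $Y$.

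**Definition 2.5 (crisp, noisy, blind).** A sensor is *crisp* if its inclusion-maximal cells are pairwise disjoint, and *noisy* otherwise. It is *blind* if some cell is its whole domain.

**Example 2.1 (threshold sensor).** Let a low stimulus give reading $0$, a high stimulus give $1$, and a borderline stimulus give either. This sensor is noisy and is not blind.

For fixed finite sensors $S_0$ and $S_1$, the problem $\mathrm{Replace}(S_0,S_1)$ takes as input $W$, $\pi_0$, and $\pi_1$. It asks whether $S_1\circ\pi_1\succeq S_0\circ\pi_0$ on $W$.

**Theorem 2.2 (dichotomy).** *If $S_0$ is crisp or $S_1$ is blind, then $\mathrm{Replace}(S_0,S_1)$ is decidable. Otherwise it is $\Pi^0_1$-complete, that is, equivalent to the complement of the halting problem.*

Composition with $\pi$ preserves crispness and blindness. The theorem therefore follows from Theorems 3.1, 3.2, and 4.7, together with Lemma 2.1(b).

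## 3 Deciding replacement

We use the standard subset construction [3]. For a set $B$ of observation vertices, let $B[z]$ be the set of vertices reached from $B$ by an observation in the cell of $z$. For a set $A$ of action vertices, let $A\cdot u$ be the set reached by the action $u$. Alternating these operations from $\{v_0\}$ gives the robot's *belief*.

Define winning beliefs and viable moves inductively. The move $\mathsf{stop}$ is *viable* at $A$ if $A\subseteq V_{\rm goal}$. An action $u$ is *viable* at $A$ if every nonempty $(A\cdot u)[z]$ is winning. A belief is *winning* if it has a viable move.

All of this is computable in exponential time. A plan is a solution exactly when its moves are viable on every reading sequence that can occur. Viable play can always be finished in bounded time.

### 3.1 Crisp original sensors

By Lemma 2.1(c), a crisp sensor and the single-valued sensor that reports the maximal cell replace one another. So assume that $h_0$ is single-valued. Each run then has exactly one sequence of $h_0$-readings.

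For a run $s$, let $\mathrm{Mov}(s)$ be the set of moves $m$ such that some $h_0$-solution, given those readings, plays the actions of $s$ and then makes the move $m$. Call two runs *confusable* if they are along the same word and some sequence of $h_1$-readings fits both.

**Theorem 3.1 (crisp sensors).** *Let $h_0$ be single-valued. Then $h_1\succeq h_0$ if and only if the following holds:*

> $(*)$ *If $s$ and $s'$ are confusable and have different $h_0$-readings, then $m=m'$ for all $m\in\mathrm{Mov}(s)$ and $m'\in\mathrm{Mov}(s')$.*

*This is decidable in exponential time.*

*Proof.* Suppose $(*)$ fails, with solutions $\sigma$ and $\sigma'$ witnessing moves $m\ne m'$. Let $i$ be the first position at which the $h_0$-readings of $s$ and $s'$ differ. Let $\sigma_0$ agree with $\sigma'$ on sequences beginning with the first $i$ readings of $s'$, and with $\sigma$ elsewhere. The two plans play the same actions on the common prefix, so every outcome of $\sigma_0$ is an outcome of one of them. Hence $\sigma_0$ is a solution.

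Suppose $\mathrm{Out}_{h_1}(\sigma_1)\subseteq\mathrm{Out}_{h_0}(\sigma_0)$, and give $\sigma_1$ a sequence that fits both runs. A run determines its $h_0$-readings, so by induction $\sigma_1$ must make the move of $\sigma_0$ after every prefix of $s$ and of $s'$. Its move after the whole sequence is then both $m$ and $m'$, a contradiction.

Conversely, assume $(*)$ and let $\sigma_0$ be a solution. At each step, let $\sigma_1$ pick any run consistent with its own actions and readings so far, and make the move that $\sigma_0$ makes on that run's $h_0$-readings. Inductively, $\sigma_0$ plays the actions of every consistent run. By $(*)$, it makes the same next move on all of them. This continues the induction and shows that every outcome of $\sigma_1$ is an outcome of $\sigma_0$.

Finally, $m\in\mathrm{Mov}(s)$ exactly when a solution exists and the actions of $s$, followed by $m$, are viable at the successive beliefs. A violation of $(*)$ can thus be found by a graph search. Its nodes consist of two vertices, two beliefs, and a bit recording whether the $h_0$-readings have differed. ∎

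**Example 3.1 (a corridor).** A sign is shown at the entrance of a corridor and repeated at its exit. At the entrance, the only acceptable move is forward. The old sensor reads only the first sign, and the new one reads only the second. Condition $(*)$ holds, although neither sensor refines the other.

### 3.2 Blind replacements

**Theorem 3.2 (blind sensors).** *If $h_1$ is blind, then $h_1\succeq h_0$ is decidable for arbitrary $h_0$.*

*Proof.* Some constant sequence of $h_1$-readings fits every run. So the outcomes of any $h_1$-plan include all runs along some word. Conversely, each word can be played as a plan. Replacement therefore fails exactly when there is a *spoiler*: an $h_0$-solution such that, along every word, some run is not an outcome.

Extend these notions to runs that start anywhere in a set $B$ of observation vertices, recording the start vertex as part of the run. Let $L(B)$ be the regular language of words along which all runs from $B$ are goal runs. Let $B_u$ be the set reached from $B$ by any observation followed by $u$. We claim that $\{v_0\}$ has a spoiler if and only if some $B$ reachable from it by such steps satisfies one of the following:

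1. $L(B)$ is infinite, and no cell of $h_0$ contains all observations available at $B$.
2. $L(B)$ is finite, and $B$ has a spoiler.

If $B_u$ has a spoiler, then so does $B$: play $u$ and continue with that spoiler. In case 1, let $y^1,\dots,y^k$ be the available observations, and choose distinct $a^1,\dots,a^k\in L(B)$. On first reading $z$, choose $j$ with $z\notin h_0(y^j)$ and play $a^j$. This is a solution. It is a spoiler because a run along $a^j$ that begins with $y^j$ is not an outcome. This proves one direction.

For the other, suppose case 1 never arises. Let $\sigma$ be a spoiler for a reachable $B$ with $L(B)$ infinite. Some reading $z$ is possible for every observation available at $B$. We cannot have $\sigma(z)=\mathsf{stop}$, since every run along the empty word would then be an outcome. So $\sigma(z)$ is an action $u$, and the continuation of $\sigma$ after $z$ is a solution from $B_u$.

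This continuation is a spoiler. Indeed, if it had all runs along $a$ as outcomes, then $\sigma$ would have all runs along $ua$. Its time bound is smaller, so repeating the step eventually reaches case 2.

Case 1 is decidable. In case 2, let $\ell$ bound the lengths of the words in $L(B)$. Along any other word there is a non-goal run, which is an outcome of no solution. Whether a solution is a spoiler thus depends only on its values on sequences of length at most $\ell+1$. There are finitely many such tables, and viability tells us which extend to solutions. ∎

### 3.3 Translating readings

A common way to accommodate a new sensor is to write an adapter that converts its readings into plausible old ones. Assume that $W$ has an $h_0$-solution.

**Definition 3.1 (adapter game).** Positions are pairs $(B_0,B_1)$ of sets of observation vertices, both initially $\{v_0\}$. Each round has three steps.

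1. Nature picks an $h_1$-reading $z_1$ with $B_1[z_1]\neq\varnothing$.
2. Adapter picks $z_0$ that lies in $h_0(y)$ for every $y$ available at $B_1$ with $z_1\in h_1(y)$. If there is none, Adapter loses.
3. Nature picks a move viable for $h_0$ at $B_0[z_0]$. An action $u$ leads to $(B_0[z_0]\cdot u,\;B_1[z_1]\cdot u)$, and $\mathsf{stop}$ ends the play.

Adapter wins every play that it does not lose in step 2.

Throughout, $B_1\subseteq B_0$, so $B_0[z_0]$ is a nonempty winning belief and step 3 is possible.

Let $W^{\log}$ be $W$ with a logging step after each observation. In this step the robot must play an action $\mathsf{emit}_z$, for an $h_0$-reading $z$ of its choice. The action has no effect, and is followed by a dummy observation that both sensors report by a fresh reading. Misplaced actions lead to a trap.

**Theorem 3.3 (adapters).** *Adapter has a winning strategy if and only if $h_1\succeq h_0$ on $W^{\log}$. In that case $h_1\succeq h_0$ on $W$ as well, and one finite-state adapter serves for all plans. The winner is computable in exponential time.*

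*Proof.* This is a safety game of exponential size. Its winner can be computed in exponential time and has a positional strategy.

If Adapter wins, feed its choices to any $h_0$-solution $\sigma_0$, on $W$ or on $W^{\log}$. Inductively these choices fit the true run, so the moves of $\sigma_0$ are viable and the play remains legal. Every resulting outcome is an outcome of $\sigma_0$.

If Nature wins, fix a strategy that wins within a bounded number of rounds. Define $\sigma_0$ on $W^{\log}$ to emit each reading. While its readings are legal choices for Adapter against that strategy, it makes Nature's moves. Afterward it finishes by viable play. This is a solution.

Suppose $\mathrm{Out}_{h_1}(\sigma_1)\subseteq\mathrm{Out}_{h_0}(\sigma_0)$. Give $\sigma_1$ Nature's readings, and use its emissions as Adapter's choices. Each observation $y$ considered in step 2 ends a run consistent with the play so far. Hence $\sigma_1$ must emit an element of $h_0(y)$, and its choice is legal. The emissions determine the readings of $\sigma_0$, so the following move of $\sigma_1$ must be Nature's. Adapter therefore never loses, a contradiction. ∎

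In Example 3.1, Adapter loses in the first round although replacement holds on $W$. The next section shows that, for noisy sensors, no effective test closes this gap.

## 4 Undecidability

The idea is as follows. Suppose the new robot can rule out none of a large family of ground truths. It must choose one action word that the old plan could have played under each of them. To defeat it, the old plan must leave a counterexample for every word. We arrange for these counterexamples, taken together, to form a halting computation.

### 4.1 A protocol

Let $M$ be a deterministic Turing machine started on a blank one-way tape. Regard a halting configuration as its own successor. Let $\Gamma$ be the alphabet in which configurations are written, and put $\Delta=\Gamma\times\{0,1\}$. A letter is *marked* if its second component is $1$.

A *row* of width $n$ is a word in $\Delta^n$. It is *proper* if exactly one position $t$, its *time*, is marked, and its $\Gamma$-part is a configuration that is initial if $t=1$ and halting if $t=n$. A pair $(r,r')$ of rows of equal width *clashes* if any of the following holds:

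- one of the rows is not proper;
- they have the same time but differ;
- the time of $r'$ is one more than that of $r$, but its configuration is not the successor of that of $r$.

A finite automaton reading both rows in parallel can recognize a clash. We use the following equivalence.

> $(\dagger)$ $M$ halts if and only if, for some $n$, there are rows $r_{b,t}$ of width $n$, for $b\in\{1,2\}$ and $1\le t\le n$, such that $r_{b,t}$ is marked at $t$ and no pair $(r_{1,t},r_{2,t'})$ clashes.

Indeed, such rows satisfy $r_{1,t}=r_{2,t}$ and list a halting computation. Conversely, a computation that halts within $n-1$ steps gives such rows.

A *signal* is a subset of the set of *flags*
$$F=\{\mathsf{hold}_1,\mathsf{hold}_2,\mathsf{check},\mathsf{coin}\}\cup(\{1,2\}\times\Delta).$$
Its *content* is its intersection with $\{1,2\}\times\Delta$. It *names* the digit $1$ if it contains $\mathsf{coin}$, and the digit $2$ otherwise. Two kinds of content sequences of length $n$ matter:

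- $\mathrm{pair}(r,r')$ has content $\{(1,r[i]),(2,r'[i])\}$ at each position $i$.
- $\mathrm{probe}(b,t)$ has full content everywhere, except that position $t$ lacks the flags $(b,\delta)$ with $\delta$ marked.

All of these sequences are distinct.

**Definition 4.1 (obedient).** A *strategy* is a plan whose readings are signals and whose actions are $\mathsf{wait}$, $\mathsf{close}$, $1$, $2$, and $\mathsf{resign}$. It is *obedient* if it follows this protocol on every signal sequence.

*Phase 1.* It answers each signal with $\mathsf{wait}$ or $\mathsf{close}$, and must close if the signal lacks $\mathsf{hold}_1$. Closing ends the phase.

*Phase 2.* It answers one signal, by the first rule that applies:

- (i) If the signal lacks $\mathsf{check}$, it plays the named digit and is *led*.
- (ii) If the contents in Phase 1 form $\mathrm{probe}(b,t)$, it plays $b$ and is not led.
- (iii) If they form $\mathrm{pair}(r,r')$ for a clashing pair, it plays either digit and is led.
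- (iv) Otherwise it resigns, and stops at the next signal.

*Phase 3.* Unless it has resigned, it answers each further signal with a digit or $\mathsf{stop}$. It must stop if the signal lacks $\mathsf{hold}_2$. If it is led, any digit it plays must be the named one.

A finite automaton can check whether a given play follows the protocol.

**Definition 4.2 (pattern).** A *pattern* is a finite signal sequence of one of these forms:

- every signal is $\{\mathsf{hold}_1\}$;
- every signal is $\{\mathsf{hold}_2\}$;
- for one $b\in\{1,2\}$, the $i$-th signal is $\{\mathsf{check},(b,\delta_i)\}$, with arbitrary letters $\delta_i\in\Delta$. This is a *row pattern on track $b$*.

A signal sequence *covers* a pattern of the same length if it contains it term by term. A strategy *matches* a pattern *with* a word $a$ if it produces $a$ on some covering sequence.

Patterns will be the ground truths, and covering sequences will be their noisy readings.

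**Lemma 4.1 (the protocol detects halting).**

(a) *If $M$ halts, there is an obedient strategy such that, for every word $a$ without $\mathsf{resign}$, some pattern of length $|a|+1$ is not matched with $a$.*

(b) *If $M$ does not halt and $\Sigma$ is a nonempty set of obedient strategies, there is a word $a$ without $\mathsf{resign}$ such that every member of $\Sigma$ produces $a$ on some sequence, and every pattern of length $|a|+1$ is matched with $a$ by some member.*

*Proof of (a).* Let $r_1,\dots,r_n$ be the rows of a halting computation, as in $(\dagger)$. Fix a surjection $\iota:\{1,2\}^n\to\{1,\dots,n\}$. The strategy closes when forced or at the $n$-th signal, whichever comes first. In Phase 3, it stops when forced or after playing $n$ digits in that phase. If it closed at the $n$-th signal, it uses its freedom as follows.

- After $\mathrm{probe}(b,t)$, its digits in Phase 3 spell a fixed word $\mu$ with $\iota(\mu)=t$.
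- After a clashing pair, at least one of the two rows is not among $r_1,\dots,r_n$. It plays a digit $b$ such that the $b$-th row of the pair is not among them.

Its other choices are arbitrary within the protocol.

Suppose every pattern of length $|a|+1$ is matched with a word $a$ that has no $\mathsf{resign}$. The $\mathsf{hold}_1$ pattern shows that $a$ begins with $\mathsf{wait}^{n-1}\mathsf{close}$. The $\mathsf{hold}_2$ pattern then shows that $a=\mathsf{wait}^{n-1}\,\mathsf{close}\,b\,\mu$ with $|\mu|=n$.

Put $t=\iota(\mu)$, and take a row pattern on track $b$ whose first $n$ letters spell $r_t$. On a covering sequence that produces $a$, rule (ii) or (iii) must apply. Under (ii), the digits played show that the contents are $\mathrm{probe}(b,t)$. But this probe lacks the flag $(b,r_t[t])$. Under (iii), covering forces the $b$-th row of the pair to be $r_t$, so the strategy would not have played $b$. Both cases are contradictory.

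*Proof of (b).* Let $n$ be least such that some $\sigma^*\in\Sigma$ closes at the last signal of some length-$n$ sequence $z^*$ in which every signal has both hold flags. This $n$ exists because strategies are bounded and cannot stop before closing. For $\lambda\in\{1,2\}^+$, put
$$a(\lambda)=\mathsf{wait}^{n-1}\,\mathsf{close}\;\lambda .$$
Call $\lambda$ *terminal* if some member of $\Sigma$ produces $a(\lambda)$ on a sequence in which every signal has $\mathsf{hold}_2$. Let $\Lambda$ be the set of terminal words with no terminal proper prefix.

An *opening* for $\sigma$ is a sequence of $n$ signals, all with $\mathsf{hold}_2$, on which $\sigma$ plays $\mathsf{wait}^{n-1}\mathsf{close}$. Thus $z^*$ is an opening for $\sigma^*$. Given any content sequence $x$ of length $n$, form $\langle x\rangle$ by adding $\mathsf{check}$ and $\mathsf{hold}_2$ to every term, and $\mathsf{hold}_1$ to all but the last. By the minimality of $n$, this is an opening for every member of $\Sigma$.

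After an opening, supply signals with full content and both hold flags, putting $\mathsf{check}$ in all of them or in none. If $\sigma\in\Sigma$ does not resign, it eventually stops, having played a terminal word. So at some moment its digits form a word $\lambda\in\Lambda$. If we remove $\mathsf{hold}_2$ from the next signal, $\sigma$ produces $a(\lambda)$. Call this *driving $\sigma$ to $\lambda$*.

If $\sigma$ is led and its first digit is $b$, we can drive it to any chosen $\lambda\in\Lambda$ beginning with $b$, by naming the remaining digits. It cannot stop early, because no proper prefix of $\lambda$ is terminal. By omitting $\mathsf{check}$ after the opening, we prevent resignation and also choose the first digit.

Consequently $\Lambda\ne\varnothing$, and three things hold for every $\lambda\in\Lambda$:

- Every member of $\Sigma$ produces $a(\lambda)$ on some sequence.
- The $\mathsf{hold}_1$ pattern is matched with $a(\lambda)$, by driving $\sigma^*$ from $z^*$.
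- The $\mathsf{hold}_2$ pattern is matched with $a(\lambda)$, because $\lambda$ is terminal.

Suppose (b) fails. Then every $\lambda\in\Lambda$ has a row pattern $w_\lambda$, of length $|a(\lambda)|+1$, that no member matches with $a(\lambda)$.

Fix $\sigma\in\Sigma$. Open with $\langle\mathrm{probe}(b,t)\rangle$ and continue with $\mathsf{check}$. Then $\sigma$ plays $b$ and can be driven to some $\lambda(b,t)\in\Lambda$ beginning with $b$. The sequence used has $\mathsf{check}$ throughout, and has every content flag except the marked letters of track $b$ at position $t$. It does not cover $w_{\lambda(b,t)}$. Hence that pattern is on track $b$ and is marked at $t$. Let $r_{b,t}$ be the row formed by its first $n$ letters.

Since $M$ does not halt, $(\dagger)$ gives a clashing pair $(r_{1,t_1},r_{2,t_2})$. Open with $\langle\mathrm{pair}(r_{1,t_1},r_{2,t_2})\rangle$ and continue with $\mathsf{check}$. Then $\sigma$ plays some digit $b$ and is led. Drive it to $\lambda(b,t_b)$. The sequence used covers $w_{\lambda(b,t_b)}$, a contradiction. ∎

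### 4.2 Realizing the protocol with any noisy sensor

Every noisy sensor contains something like the borderline stimulus of Example 2.1.

**Lemma 4.2 (borderline stimuli).** *A noisy sensor has a nonempty set $Q$ of stimuli, and stimuli $p_0,p_1\notin Q$, such that $Q\cup\{p_0\}$ and $Q\cup\{p_1\}$ each lie in a cell but $Q\cup\{p_0,p_1\}$ lies in none.*

*Proof.* Choose distinct maximal cells $C_0,C_1$ whose intersection $Q$ is as large as possible. It is nonempty because the sensor is noisy. Pick $p_c\in C_c\setminus Q$. By the choice of $Q$, the only maximal cell containing $Q\cup\{p_0\}$ is $C_0$, and $p_1\notin C_0$. ∎

Fix a noisy sensor $S$ and such stimuli. For $c\in\{0,1\}$, let $\zeta_c$ be a reading whose cell contains $Q\cup\{p_c\}$. Sequences over $\{\zeta_0,\zeta_1\}$ are *clean*, and they encode bit strings.

A reading *decodes to $0$* if its cell omits $p_1$. Failing that, it *decodes to $1$* if its cell omits $p_0$. Under stimulus $p_c$, a reading that decodes at all decodes to $c$. The cell of a reading that does not decode omits some $q\in Q$.

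**Definition 4.3 (the problem $W_M$).** The first observation, the *header*, consists of a branch name and a stimulus. Later observations are stimuli, grouped into blocks with one step for each flag in $F$. The available observations do not depend on the actions. The branches are:

- *Referee.* The header stimulus is in $Q$, and later stimuli are arbitrary in $\{p_0,p_1\}$. A block spells the signal whose flags are those carrying $p_1$.
- *Pattern.* The header stimulus is in $Q$. The blocks spell a pattern, with $p_1$ for each present flag and an arbitrary element of $Q$ for each absent flag.
- *Idle.* The header stimulus is arbitrary in $Q\cup\{p_0,p_1\}$, and later stimuli are arbitrary in $Q$. An idle run whose header stimulus is in $Q$ is *quiet*.

The actions are $\mathsf{tick}$, $\mathsf{wait}$, $\mathsf{close}$, $1$, $2$, $\mathsf{resign}_0$, $\mathsf{resign}_1$, and $\mathsf{escape}_q$ for $q\in Q$. To *pad* a word of protocol actions, play its letters at the ends of successive blocks, stop at the end of the next block, and play $\mathsf{tick}$ at all other steps. Both resign actions count as $\mathsf{resign}$. The goal runs are as follows.

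- A run whose first escape action is $\mathsf{escape}_q$ is a goal run exactly when the stimulus just before that action is not $q$.
- A non-referee run without an escape is a goal run.
- A referee run without an escape is a goal run exactly when its action word is a padding, and the unpadded moves, including the final $\mathsf{stop}$, follow the protocol on the signals spelled.

These conditions are regular, so $W_M$ can be computed from $M$. Let $h$ be the sensor obtained by applying $S$ to the stimuli.

**Lemma 4.3 (the problem detects halting).**

(a) *If $M$ halts, there is an $h$-solution such that, along every word, some non-referee run is not an outcome.*

(b) *If $M$ does not halt and $\Sigma$ is a nonempty set of $h$-solutions, there is a word $a$ such that every non-referee run along $a$ is an outcome of some member of $\Sigma$, and every quiet run along $a$ is an outcome of every member.*

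*Proof.* (a) The plan decodes its readings and runs the strategy of Lemma 4.1(a), with padding. To resign, it plays $\mathsf{resign}_c$, where $c$ is the decoded header. At the first reading that does not decode, it plays $\mathsf{escape}_q$ for some $q$ outside that reading's cell, and then stops. Its escapes are always correct, and in the referee branch it never decodes wrongly. So it is a solution.

Consider any word $a$.

- If its first escape is $\mathsf{escape}_q$, a quiet run with $q$ just before that action is not a goal run, and hence is not an outcome.
- If it contains $\mathsf{resign}_c$, an idle run with header stimulus $p_{1-c}$ is not an outcome.
- If it contains neither and is not a padding, the plan never produces it.
- Otherwise it is the padding of a word without $\mathsf{resign}$, and Lemma 4.1(a) gives an unmatched pattern. Take a run in the pattern branch that spells it. Fitting readings on which the plan produces $a$ must all decode, and they would decode to a covering sequence. So this run is not an outcome.

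(b) A clean sequence fits every quiet run of its length. So a solution never escapes on clean readings. A clean sequence also fits a referee run that spells the same signals. Hence, for $\sigma\in\Sigma$ and $c\in\{0,1\}$, we obtain an obedient strategy $\sigma^c$ by giving $\sigma$ the header reading $\zeta_c$ followed by clean encodings of signals.

Apply Lemma 4.1(b) to the set of all $\sigma^c$, and let $a$ be the padding of the resulting word. For each $\sigma$ and $c$, the plan $\sigma$ produces $a$ on a clean sequence beginning with $\zeta_c$. This sequence fits every idle run along $a$ whose header stimulus lies in $Q\cup\{p_c\}$. That settles the idle runs, including the quiet ones.

A run along $a$ in the pattern branch spells a pattern that some $\sigma^c$ matches. The clean encoding of the covering sequence fits that run, so the run is an outcome of $\sigma$. ∎

### 4.3 One missing reading

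We can now answer Example 1.2.

**Theorem 4.4 (one dropout).** *Fix any noisy sensor $S$. Deciding whether $h'\succeq h$ is $\Pi^0_1$-complete, even when $h=S\circ\pi$ and $h'$ differs from $h$ only by allowing one additional reading $\bot$ for some observations that occur only at the first step.*

*Proof.* Take $W_M$, and allow $\bot$ for the headers of the non-referee branches.

Suppose $M$ halts. The sequence $\bot\,\zeta_1\zeta_1\cdots$ fits every non-referee run. Any $h'$-plan produces some word on it, and so has all non-referee runs along that word as outcomes. Its outcomes are therefore not contained in those of the solution in Lemma 4.3(a).

Suppose $M$ does not halt. Given an $h$-solution $\sigma$, take the word $a$ from Lemma 4.3(b) with $\Sigma=\{\sigma\}$. Play $a$ if the first reading is $\bot$, and otherwise run $\sigma$. Every outcome of this plan is an outcome of $\sigma$.

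Thus $h'\succeq h$ exactly when $M$ does not halt. Membership in $\Pi^0_1$ is Lemma 2.1(b). ∎

Next we consider minimization. A label map $f:Z\to 2^K\setminus\{\varnothing\}$ turns $h$ into the sensor $(f\circ h)(y)=\bigcup_{z\in h(y)}f(z)$. Let $\kappa(W,h)$ be the least $|K|$ for which some $f$ satisfies $f\circ h\succeq h$.

**Corollary 4.5 (minimization is uncomputable).** *For each $m\ge4$, no algorithm, given $W$ and a sensor $h$ with $m$ readings, distinguishes $\kappa(W,h)=3$ from $\kappa(W,h)=m$.*

*Proof.* Use the readings $0,1,\rho_1,\dots,\rho_{m-2}$. After a dummy observation whose only reading is $0$, the robot must select one of the following components by its first action. Actions foreign to the selected component lead to a trap.

- For each $i<j$, there is a copy of $W_M$ built on the threshold sensor. At non-referee headers, the sensor may also return $\rho_i$ whenever it may return $0$, and $\rho_j$ whenever it may return $1$.
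- For each pair of distinct readings $z,z'$ with $z\in\{0,1\}$, there is a component presenting one of two observations, whose only readings are $z$ and $z'$ respectively. The goal is reached only by the action that says which one occurred.

Replacement holds exactly when it holds in every component. A component of the second kind requires precisely that $f(z)\cap f(z')=\varnothing$. Hence $\kappa\ge3$. In a copy of $W_M$, the extra readings do not change which tasks can be completed, by Lemma 2.1(c).

If $M$ does not halt, merge all the $\rho_i$ into $\bot$. In each copy this gives the sensor $h'$ of Theorem 4.4, so $\kappa=3$.

If $M$ halts, suppose that $f(\rho_i)$ and $f(\rho_j)$ share an element. That element, followed by repetitions of an element of $f(1)$, fits all non-referee runs in the copy for $i,j$. Replacement then fails by Lemma 4.3(a). So all $m$ images must be disjoint, and $\kappa=m$. ∎

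### 4.4 Arbitrary replacement sensors

In Theorem 4.4, the reading $\bot$ tells the new robot that the referee is absent. An arbitrary non-blind sensor may only be able to rule out one of $k$ stimuli, with nature choosing which one. We make that suffice by letting the robot dismiss the referee by naming an excluded stimulus. The old robot must then be forced, by its own noise, to give each of the possible answers.

Write $[k]=\{1,\dots,k\}$. A *subcube* of $\{0,1\}^D$ is a set obtained by fixing some of the coordinates.

**Lemma 4.6 (subcube coloring).** *For each $k\ge2$ there are $D$ and $\varphi:\{0,1\}^D\to[k]$ such that, whenever $\varphi(\xi)\in I\subseteq[k]$, some subcube containing $\xi$ has image exactly $I$. In particular, $\varphi$ is onto.*

*Proof.* Take a prime $\ell\ge k$, let $G=\mathbb F_\ell^d$, and choose $\psi:G\to[k]$ uniformly at random. Fix a point $v$ and a set $I$, and condition on a value $\psi(v)\in I$. There are at least $\ell^{d-1}$ affine lines through $v$. Independently, each has image exactly $I$ with probability at least $k^{-\ell}$. So the probability that some pair $(v,I)$ with $\psi(v)\in I$ has no such line is at most
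$$\ell^d\,2^k\,(1-k^{-\ell})^{\ell^{d-1}},$$
which is below $1$ for large $d$. Fix a $\psi$ for which no pair fails.

Index the coordinates by $G$, and put $\varphi(\xi)=\psi\big(\sum_{g\in G}\xi_g\,g\big)$. Given $\xi$ with sum $v$, choose a line $v+L$ with image $I$, where $L$ is a one-dimensional subspace. Free the coordinates in $L$, and keep the others as in $\xi$. The sums over this subcube are exactly $v+L$. ∎

**Theorem 4.7 (all remaining pairs).** *If $S_0$ is noisy and $S_1$ is not blind, then $\mathrm{Replace}(S_0,S_1)$ is $\Pi^0_1$-hard.*

*Proof.* Choose a minimal set $\{x_1,\dots,x_k\}$ of stimuli contained in no cell of $S_1$. Then $k\ge2$. Take $D$ and $\varphi$ from Lemma 4.6, and build $W_M$ for $S=S_0$.

*Construction.* The first observation selects an *index* $i\in[k]$ and a *type*. The type is either *plain* or a subcube $H$ with $\varphi(H)=[k]\setminus\{i\}$. Such a subcube exists for every $i$. The sensor $S_1$ is exposed to $x_i$ throughout the run.

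The first $D$ steps form a prelude. In a plain run, $S_0$ is exposed to arbitrary elements of $Q$. In a run of type $H$, it is exposed to $p_c$ at each coordinate that $H$ fixes to $c$, and to arbitrary elements of $Q$ at the others.

The robot must play $\mathsf{tick}^{D-1}\mathsf{name}_j$ for some $j\in[k]$. An escape during the prelude is judged as in $W_M$. Any other deviation, and any later name action, fails the goal. After $\mathsf{name}_j$, the run continues as follows, with goal runs inherited from $W_M$.

| Type | $j=i$ | $j\neq i$ |
|---|---|---|
| plain | any referee run of $W_M$ | any non-referee run of $W_M$ |
| subcube | a trap | any quiet run of $W_M$ |

*Suppose $M$ halts.* Let $\sigma_0$ decode the prelude to a string $\xi$, escaping if a reading does not decode. It plays $\mathsf{name}_{\varphi(\xi)}$ and continues with the solution of Lemma 4.3(a). In a run of type $H$ we have $\xi\in H$, so $\varphi(\xi)\ne i$. Hence $\sigma_0$ is a solution.

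Suppose all outcomes of an $S_1$-plan are outcomes of $\sigma_0$. By minimality, some $S_1$-reading is possible for each of $x_2,\dots,x_k$. Let $a$ be the word the plan produces when that reading is repeated. Every run along $a$ with index other than $1$ is an outcome, and so is a goal run.

The plain runs rule out an escape or other deviation in the prelude, so $a=\mathsf{tick}^{D-1}\mathsf{name}_j\,a'$. The subcube runs force $j=1$. The plain runs of index $2$ now show that every non-referee run along $a'$ is an outcome of the solution in Lemma 4.3(a). This is a contradiction, so replacement fails.

*Suppose $M$ does not halt.* Let $\sigma_0$ be any $S_0$-solution, and give it the clean encoding of $\xi\in\{0,1\}^D$. These readings fit all plain preludes, so it neither escapes nor deviates. For each $i\ne\varphi(\xi)$ they also fit a subcube prelude of index $i$, by Lemma 4.6. So it must play $\mathsf{name}_{\varphi(\xi)}$. Plain runs of every index remain possible, so its continuation $\sigma_\xi$ is a solution of $W_M$.

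Let $a_j$ be the word that Lemma 4.3(b) gives for the nonempty set $\{\sigma_\xi:\varphi(\xi)=j\}$. The new robot's first reading excludes some $x_j$. It plays $\mathsf{tick}^{D-1}\mathsf{name}_j\,a_j$. Each of its outcomes has an index $i\ne j$, and there are two cases.

- If the run is plain, its continuation is a non-referee run along $a_j$. This is an outcome of some $\sigma_\xi$ with $\varphi(\xi)=j$.
- If the run has type $H$, choose $\xi\in H$ with $\varphi(\xi)=j$. The continuation is quiet, so it is an outcome of $\sigma_\xi$.

In both cases the clean encoding of $\xi$ fits the prelude, so the whole run is an outcome of $\sigma_0$. Replacement therefore holds. ∎

This completes the proof of Theorem 2.2.

## 5 Related work

The model and the motivating questions come from Saberifar et al. [1], who also prove that minimizing the sensor of a given filter is NP-hard. Their *strong non-destructiveness* asks whether every solution still works after its labels are mapped. Replacement shares the quantifier over all solutions, but it permits any rewriting that introduces no new outcomes. The two are different decision problems, and our theorems concern replacement.

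The closest later work is by Zhang and Shell. They represent noisy sensors as covers and compute all sensors that suffice for one planning problem [2]. They also order covers and observe that only maximal cells matter for goal attainment [4], extending LaValle's sensor lattice [5]. Lemma 2.1(c) is their observation. That order does not depend on the world, whereas replacement takes account of what the world's structure lets a robot infer or postpone.

Comparing robots by the tasks they can perform goes back to Donald's information invariants [6] and the dominance relation of O'Kane and LaValle [7]. In statistics, Blackwell [8] showed that one experiment is at least as useful as another in all decision problems exactly when it can simulate the other. Theorem 3.3 is in that tradition. We know of no earlier classification of the sensors for which comparison over all tasks is decidable.

The condition in Lemma 2.1(a) is an imperfect-information form of the alternating trace containment of Alur et al. [9], which is decidable under perfect information. Doyen and Soullard [10] define a probabilistic version with imperfect information.

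Several neighboring problems are undecidable for other reasons. Trace refinement for Markov decision processes [11] and optimal observability for POMDPs [12] involve numerical probabilities. Undecidability of modified observation consistency in supervisory control [13] uses projections that erase events, and a related condition for non-erasing relabelings is decidable [14]. Our setting has no numerical probabilities, and our sensors erase nothing.

The idea of checking a computation by comparing two configurations at a time is borrowed from undecidability proofs for teams of players [15, 16]. Here each robot acts alone, and the configurations are supplied by the counterexamples to its possible action words.

## 6 Conclusion

For finite worlds and bounded-time, worst-case plans, sensor replacement is decidable exactly when the old sensor is crisp or the new one is blind. A threshold with a single borderline value already lies on the undecidable side.

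For every undecidable pair, the valid replacements are not recursively enumerable. So no system of finite, mechanically checkable certificates, whether adapters, simulations, or formal proofs, can establish all and only the valid replacements. Nor is there a computable bound on the duration of the shortest task that a bad replacement loses. A design tool must restrict the problem or accept an incomplete test, such as that of Theorem 3.3.

We have not determined the exact complexity of the decidable cases. The corresponding classification for actuator maps is also left open.
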